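# A second-order master equation for Stackelberg mean field games with multiple leaders and patient followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discounted game between $K$ Stackelberg leaders and $N$ followers whose private types are controlled Markov chains, publicly observed only through their empirical distribution. We let $N\to\infty$ and the discount factor $\delta\to1$ with $N^k(1-\delta)\to\lambda\in(0,\infty)$, where $k\ge1$ is an integer. At these scales the leaders can use the sampling noise of the mean field to give incentives, and the mean field game need not predict the equilibrium payoffs. We derive a second-order master equation that does. Every limit of equilibrium payoffs lies in its largest solution, and for all but countably many $\lambda$ the payoff sets of approximate equilibria converge to that solution. If the leaders commit for the whole game, no $\lambda$ is exceptional. If they commit one period at a time, the limit can jump, and we exhibit such a threshold for every $k$.

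The results are for finite types and actions, separable interaction, transitions with full support, symmetric follower strategies, public randomization and leaders without private types. They also use an interiority condition and a condition on punishments. The latter is automatic when the leaders' rewards depend on the followers only through the mean field.

## I. Introduction

Firms that serve a mass market, and the agencies that regulate them, revise their policies often and mostly see aggregate data such as market shares. The usual model treats each customer as too small to affect these data. But a customer moves them by $1/N$, against a sampling noise of order $1/\sqrt N$, so her conduct leaves a trace after about $N$ periods. We ask what the firms can achieve when the relationship lasts that long, or longer.

Mean field games [1], [2] replace a large population by a continuum, and the master equation [3] describes their equilibria recursively. Vasal [4], extending [5], proposed a master equation for discrete-time games with several Stackelberg leaders. Its infinite-horizon version is stated there without proof, and finite populations are not considered. On a fixed horizon, the passage from finite populations to the continuum has been justified for Nash equilibria [3], [6] and for one leader [7], [8]. For infinitely patient players it can fail [9].

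In this paper we find the limit at the critical degrees of patience, $N^k(1-\delta)\to\lambda$. Let $H(p)$ be the support function of the limiting payoff set, and let $q$ be the weight that $p$ gives to the followers. Under Assumptions 1–3 below, the limit is governed by the largest set, subject to explicit linear constraints, for which
$$H(p)\le\Lambda_k\Big(p,\frac{\lambda}{2\,\partial_q^2H(p)}\Big).$$
Here $\Lambda_k$ is the value of a long-run mean field problem that involves neither $N$ nor $\delta$. We prove that all limits of exact or approximate equilibrium payoffs lie in this set. For all but countably many $\lambda$, approximate equilibria fill it.

The equation has a simple origin. Making the followers' continuation payoff depend on $k$-th order statistics of the next mean field creates incentives. It also gives that payoff a variance of order $N^k(1-\delta)^2$ per period. Over $1/(1-\delta)$ periods the variance adds up to order $\lambda$, and the curvature of the payoff set determines its cost.

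The closest work is on repeated games. Small players are known to be almost myopic when the population is large relative to their patience [10]–[12]. Sugaya and Wolitzky [13], [14] bound incentives by payoff variance and find the order of patience needed for cooperation. They also show that purely collective incentives need far more patience, which corresponds to our constraint $w^f\in J$ below. These results locate thresholds but do not give the payoff set at the threshold. An equation relating curvature to incentive variance is due to Sannikov [15], [16], for exogenous Brownian signals. Sadzik and Stacchetti [17] derive such equations from discrete-time models with one agent. In our game the population generates the noise, and both its distribution and the private types are state variables.

Our construction builds on self-generation [18], [19], its block form for stochastic games [20], and player-specific punishments [21]. Lemma 2 uses Hoeffding's decomposition [22] and is related to moment matching for sums of indicators [23].

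Section II gives the model and Section III the definitions. Section IV states the main results, Sections V and VI treat two special cases, and Section VII concludes. The main proofs are in the appendices.

### A. Notation

$\mathcal P(S)$ is the simplex on a finite set $S$, distributions are row vectors, and $\operatorname{osc}h=\max h-\min h$. Derivatives of functions on a simplex act on vectors with zero sum, so gradients are defined up to additive constants. Payoff vectors are $w=(w^1,\dots,w^K,w^f)$ and directions are $p=(p^l,q)\in\mathbb R^K\times\mathbb R$. Unit vectors are written $e_x,e_i,e_f$. The positive constants $C,c$ may change from line to line.

## II. Model

Leader $i\in[K]$ has a finite action set $\mathcal A^i$. Each of $N$ followers has a private type in a finite set $\mathcal X$, with $|\mathcal X|\ge2$, and a finite action set $\mathcal A$. The empirical distribution $z_t$ of the types is public. Period $t$ proceeds as follows.

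1. A public lottery with finitely many outcomes is drawn.
2. The leaders simultaneously announce binding mixed actions $g^i_t$. We write $g_t$ for their product.
3. Each follower privately chooses $\mu\in\mathcal P(\mathcal A)$.
4. The leaders' action profile $\omega_t\sim g_t$ is drawn and made public. The followers move independently, a follower of type $x$ according to $Q(\cdot|x,\mu,\omega_t)$.

A follower earns $R^f(x,\mu,\omega_t)+F(z_t,x,\omega_t)$. Both $Q$ and $R^f$ are linear in $\mu$. The interaction is *separable*: the mean field affects a follower only through $F$.

The followers use a common prescription $\gamma_t:\mathcal X\to\mathcal P(\mathcal A)$, and leader $i$ earns $R^i(z_t,\gamma_t,\omega_t)$. Put $P^{\gamma,\omega}(x,\cdot)=Q(\cdot|x,\gamma(x),\omega)$, $P_t=P^{\gamma_t,\omega_t}$, and
$$\rho_t(x)=R^f(x,\gamma_t(x),\omega_t)+F(z_t,x,\omega_t),\qquad r_t=\big((R^i(z_t,\gamma_t,\omega_t))_{i},\ z_t\cdot\rho_t\big).\tag{1}$$
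With $\varepsilon=1-\delta$, a player's payoff is the expectation of $\varepsilon\sum_t\delta^{t-1}(\text{reward at }t)$.

**Assumption 1.** All entries of $Q$ are at least $\alpha>0$. The rewards are continuous, uniformly Lipschitz in $z$, and bounded in absolute value by $\bar R$.

We set $B=2\bar R/\alpha$. Every map $z\mapsto zP^{\gamma,\omega}$ contracts $|\cdot|_1$ by a factor $1-\alpha$. The model is a separable, finite-population version of Special Cases 2 and 3 of [4], without major followers.

## III. Preliminaries

### A. Equilibrium

A *profile* specifies the law of the lottery, the announcements and the prescription as functions of the public history. The prescription may depend on the announcements just made. Fix a set $I\subseteq[K]$ of leaders who commit one period at a time. The other leaders are bound to the profile for the whole game.

**Definition 1.** A profile is an *$\eta$-equilibrium* if, after every public history:

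- no leader in $I$ has a profitable deviation;
- no follower gains more than $\eta\varepsilon$ by deviating in the current period only.

The public history and a follower's current type determine the type counts of the others. She therefore faces a Markov decision problem, and no deviation of any kind gains her more than $\eta$. The case $\eta=0$ is exact equilibrium.

The choice $I=[K]$ gives the period-by-period commitment behind the backward recursion of [4], with history dependence allowed. For $K=1$ and $I=\emptyset$, the leader's best equilibrium payoff is her optimistic Stackelberg value under full commitment.

Let $V_t(x)$ be the continuation payoff of a follower of type $x$ at the start of period $t$, before the lottery. Let $y_t=z_t\cdot V_t$, and let $W_t$ consist of the leaders' continuation payoffs and $y_t$. We write $\mathcal E_N^\eta(z)$ for the set of initial vectors $W$ of $\eta$-equilibria that start from $z$.

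### B. Mean field plans

A *control* of length $L$ is a finite tree in which, for $t=1,\dots,L$, a lottery selects $(g_t,\gamma_t)$ and then $\omega_t\sim g_t$ is drawn. Let $\mathcal F_t$ be the information before the lottery of period $t$. The control includes an arbitrary $z_1\in\mathcal P(\mathcal X)$ and an $\mathcal F_{L+1}$-measurable vector $h_{L+1}$ with $\operatorname{osc}h_{L+1}\le B$. Using (1), define
$$z_{t+1}=z_tP_t,\qquad h_t=\mathbb E[\rho_t+P_th_{t+1}\mid\mathcal F_t].\tag{2}$$
Then $\operatorname{osc}h_t\le B$ for all $t$.

Given $g$ and *prices* $\varphi(\omega,x)\in\mathbb R^{\mathcal X}$, the *regret* of $\gamma$ is the largest amount, over all $x$, by which $\gamma(x)$ fails to maximize
$$\mu\mapsto\sum_\omega g(\omega)\big[R^f(x,\mu,\omega)+Q(\cdot|x,\mu,\omega)\cdot\varphi(\omega,x)\big].$$

**Definition 2.** A *$(k,\eta)$-plan* is a control together with $\mathcal F_{t+1}$-measurable polynomials $\Pi_t$ of degree at most $k$ on $\mathcal P(\mathcal X)$, such that $\gamma_t$ always has regret at most $\eta$ at the prices
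$$h_{t+1}+\nabla\Pi_t\big(P_t(x,\cdot)\big).$$

For $k\ge1$, the *variance cost* of period $t$ is $v_t=v_k(z_t,P_t,\Pi_t)$, where
$$v_k(z,P,\Pi)=\frac{\mathbb E\big[\nabla^k\Pi(G_1,\dots,G_k)^2\big]}{k!\,((k-1)!)^2}.\tag{3}$$
The $G_n$ are independent centered Gaussian vectors with covariance $\Sigma=\sum_xz(x)\operatorname{Cov}_{X\sim P(x,\cdot)}(e_X)$. In particular, $v_1=\sum_xz(x)\operatorname{Var}_{P(x,\cdot)}(\nabla\Pi)$. For $k=0$ the cost is zero. For $a>0$ let
$$\Lambda^\eta_{k,L}(p,a)=\sup_{(k,\eta)\text{-plans}}\frac1L\,\mathbb E\sum_{t=1}^L(p\cdot r_t-av_t),\qquad \Lambda_k=\lim_{\eta\downarrow0}\lim_{L\to\infty}\Lambda^\eta_{k,L}.\tag{4}$$

Plans exist, since a finite-horizon mean field equilibrium is a $(0,0)$-plan. Cutting a plan in two shows that $L\Lambda^\eta_{k,L}$ is subadditive. Both limits therefore exist and are infima. The function $\Lambda_k$ is convex and positively homogeneous in $(p,a)$, nonincreasing in $a$, bounded by $\bar R|p|_1$, and $\bar R$-Lipschitz in $p$ for $|\cdot|_1$. We put $\Lambda_k(p,\infty)=\inf_a\Lambda_k(p,a)$.

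The function $\Lambda_0(p)\le\Lambda_k(p,a)$ is the support function of a compact convex set $M$. This is the set of long-run payoffs when the followers play a mean field game. Let $J$ be the projection of $M$ on the last coordinate.

### C. Minmax levels

For each $i\in I$ there are a unique number $\underline w_i$ and a Lipschitz function $\psi_i$ such that
$$\underline w_i+\psi_i(z)=\min_{g^{-i}}\max_{g^i}\min_\gamma\sum_\omega g(\omega)\big[R^i(z,\gamma,\omega)+\psi_i(zP^{\gamma,\omega})\big].\tag{5}$$
Indeed, the contraction of $z\mapsto zP$ makes the solutions of the discounted equations uniformly Lipschitz, and the Arzelà–Ascoli theorem gives (5). The number $\underline w_i$ is unique because it is the growth rate of the iterates of the operator in (5).

**Assumption 2.** For each $i\in I$ and each tolerance, the inner minimum in (5) is attained within that tolerance by a prescription with zero regret at prices $\varphi(\omega)$ that do not depend on $x$. These prices are bounded uniformly in $(z,g)$.

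**Lemma 1.** *Assumption 2 holds if the rewards $R^i$, $i\in I$, do not depend on $\gamma$, as in the model of [4].*

*Proof.* Let $\gamma^*$ attain the minimum, and let $\gamma$ maximize
$$\sum_\omega g(\omega)\Big[\sum_xz(x)R^f(x,\gamma(x),\omega)-\frac n2\big|zP^{\gamma,\omega}-zP^{\gamma^*,\omega}\big|^2\Big].$$
The first-order condition gives zero regret at $\varphi(\omega)=-n(zP^{\gamma,\omega}-zP^{\gamma^*,\omega})$ for types with $z(x)>0$. Give the other types any best response. Comparison with $\gamma^*$ shows that the expected distance between the next mean fields is $O(n^{-1/2})$. Since $\psi_i$ is Lipschitz, a large $n$ suffices. ∎

Let $\mathcal C=\{w:\ w^f\in J,\ w^i\ge\underline w_i\text{ for }i\in I\}$.

**Assumption 3.** $M\cap\mathcal C$ has nonempty interior in $\mathbb R^{K+1}$.

## IV. The master equation

Fix an integer $k\ge1$ and $\lambda\in(0,\infty)$. A nonempty compact convex set $E\subseteq\mathcal C$ is a *solution* if its support function $H$ satisfies
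$$H(p)\le\Lambda_k\Big(p,\frac{\lambda}{2\,\partial_q^2H(p)}\Big)\quad\text{for every }p^l\text{ and almost every }q,\tag{6}$$
where $\lambda/0=\infty$. As with self-generation [18], the condition is an inequality and we take the largest set satisfying it.

An equivalent condition is that, for all $p$, $y$ and $b>0$,
$$H(p+se_f)\le H(p)+sy+\tfrac b2s^2\ \text{ for all small }|s|\quad\Longrightarrow\quad H(p)\le\Lambda_k\big(p,\tfrac\lambda{2b}\big).\tag{7}$$
Clearly (7) gives (6) at every point of twice differentiability. Conversely, suppose (6) holds and the conclusion of (7) fails. Then $\partial_q^2H\ge b'$ almost everywhere near $q$, for some $b'>b$. Since $H$ is convex, this contradicts the premise of (7).

Condition (7) is a viscosity subsolution property. It is preserved by suprema and by locally uniform limits, also when $\lambda$ converges [24, Lemmas 4.2 and 6.1]. Solutions are uniformly bounded, and $M\cap\mathcal C$ is one. Hence there is a largest solution $E_{k,\lambda}$. It is nonincreasing and left-continuous in $\lambda$.

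In the next three statements, Assumptions 1–3 hold and $N^k(1-\delta_N)\to\lambda$.

**Theorem 1.** *Let $\lambda'>\lambda$ and $\eta>0$. For all large $N$ and every initial empirical distribution $z$, each point of $E_{k,\lambda'}$ is within $\eta$ of $\mathcal E_N^\eta(z)$.*

*Proof.* Appendix B constructs the profile. Part 1 there checks the followers' incentives, and Part 2 checks the leaders'. ∎

The converse shows that the equation misses no equilibrium.

**Theorem 2.** *Let $\eta_N\to0$, with $\eta_N=0$ allowed. Every limit point of payoffs $w_N\in\mathcal E_N^{\eta_N}(z_N)$ belongs to $E_{k,\lambda}$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Suppose $E_{k,\cdot}$ is continuous at $\lambda$, which holds for all but countably many $\lambda$. If $\eta_N\to0$ slowly enough, then $\mathcal E_N^{\eta_N}(z)\to E_{k,\lambda}$ in Hausdorff distance, uniformly in $z$.*

*Proof.* The integral of the support function over the unit sphere is monotone in $\lambda$, so there are only countably many discontinuities. At any other point, combine the two theorems by a diagonal argument. ∎

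**Remark.** Lemma 5 gives $\Lambda_1(\cdot,\infty)=\Lambda_0$. The set $\bigcap_\lambda E_{1,\lambda}$ solves (6) for every $\lambda$, so it equals $M\cap\mathcal C$. The mean field prediction is thus recovered as $\lambda\to\infty$ at the first scale.

## V. Special case 1: When the leaders commit for the whole game

**Theorem 3.** *Let $I=\emptyset$ and let Assumptions 1 and 3 hold. Then $E_{k,\lambda}$ is continuous in $\lambda$, so Corollary 1 applies for every $\lambda\in(0,\infty)$. Moreover, (6) holds with equality for $E_{k,\lambda}$ wherever $\partial_q^2H$ exists and is positive.*

For one leader, let $U(y)$ be her best limiting payoff when the followers receive $y$. Where $U''$ exists and is negative, the equality reads
$$U-yU'=\Lambda_k\big((1,-U'),\,-\tfrac\lambda2U''\big).$$
This is an equation of the type in [16], with the long-run problem (4) as its Hamiltonian.

*Proof.* When $I=\emptyset$, the leaders' rewards play no part in Definition 1. The results above therefore apply with these rewards replaced by the single reward $\sum_ip_iR^i$, for any $p^l\ne0$. By Corollary 1, the largest solution of this planar problem is the corresponding projection of $E_{k,\lambda}$ for all but countably many $\lambda$. If the planar solution is continuous, monotonicity extends this identity to all $\lambda$. It thus suffices to treat the plane.

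In the plane, a solution containing $M$ amounts to two convex functions $G_\pm\ge\Lambda_0(\pm1,\cdot)$ with slopes in $J$, each satisfying (6). The associated set is
$$\{(w,y):y\in J,\ \pm w\le\inf_q(G_\pm(q)-qy)\}.$$
None of its slices is empty, because it contains $M$. We can therefore work with one function $G=H(\pm1,\cdot)$ at a time. The measure $G''$ has total mass $|J|>0$.

For right-continuity, fix $\kappa>0$ and an interval $T=[-R,R]$ with $G''(T)>0$. Take small $\theta_1,\theta>0$ with $\theta|J|\le\theta_1G''(T)$. Define a convex function $\tilde G$, with the same slope as $G$ at $-\infty$, by
$$\tilde G''=(1-\theta_1)G''\ \text{ on }T,\qquad\tilde G''=(1+\theta)G''\ \text{ off }T.$$
Then $\tilde G-G$ is nondecreasing to the left of $T$ and nonincreasing to its right. So the slopes of $\tilde G$ lie in $J$, and we may normalize $\max(\tilde G-G)=-\kappa$.

We claim that $\tilde G$ satisfies (6) at $(1+\theta)\lambda$. Off $T$, the second argument of $\Lambda_k$ is unchanged. On $T$, it is multiplied by $t=(1+\theta)/(1-\theta_1)$. Convexity and boundedness in $a$ give
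$$\Lambda_k(p,ta)\ge\Lambda_k(p,a)-2\bar R|p|_1(t-1),$$
and on $T$ this loss is below $\kappa$ when $\theta_1$ is small. The claim follows.

Thus $\max(\tilde G,\Lambda_0)$ is admissible at $(1+\theta)\lambda$. It tends to $G$ locally uniformly as $\kappa,\theta_1\to0$, which proves continuity.

Finally, suppose (6) is strict at a point $q$ with $G''(q)>0$. It remains strict with some $b\in(0,G''(q))$ in place of $G''(q)$. The tangent parabola with second derivative $b$ lies strictly below $G$ in a punctured neighborhood of $q$. Raise it slightly and take its maximum with $G$ in that neighborhood. The result is a larger admissible function, a contradiction. ∎

## VI. Special case 2: A sharp threshold with two leaders

The exceptional set in Corollary 1 can be nonempty at every scale.

**Theorem 4.** *For every $k\ge1$ there is a game with $K=2$ and $I=\{1,2\}$ that satisfies Assumptions 1–3 and has the following property. Let $\beta=\max_Mw^1$ and $\mathcal V(\lambda)=\max_{E_{k,\lambda}}w^1$. There are $\lambda_*\in(0,\infty)$ and $\beta'>\beta$ such that*
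$$\mathcal V(\lambda)=\beta\ \text{ for }\lambda>\lambda_*,\qquad\mathcal V(\lambda)\ge\beta'\ \text{ for }\lambda<\lambda_*.$$

*Proof.* Let $\mathcal X=\{1,\dots,k\}\times\{0,1\}$. A follower complies with probability $\mu$ and otherwise shirks. Leader 1 chooses $o\in\{-1,0,1\}$ and a bit $b^1$, and leader 2 chooses a bit $b^2$.

A follower's next index is uniform on $\{1,\dots,k\}$. If her current index is $n$, her next bit is independent of the next index and equals 1 with probability
$$t=\frac n{k+1}+(-1)^n\sigma\mu\,1\{o=1\}.$$
Take $\alpha=1/(2k(k+1))$, $\bar R=2$ and $\sigma=1/(4B)$. For $\beta\in(0,1/2)$, to be chosen later, set $F=0$ and
$$R^f=o-\mu1\{o=1\},\qquad R^1=2\cdot1\{o=1\}\min_x\gamma(x)-|o|+\beta b^2,\qquad R^2=\beta b^1.$$

Transition laws have the form $\pi_0+t\nu$, with $|h\cdot\nu|\le\operatorname{osc}h$. Since $\sigma B=1/4$, compliance when $o=1$ vanishes in $(0,\eta)$-plans as $\eta\to0$. Hence
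$$M=\operatorname{conv}\{0,(-1,0,1),(-1,0,-1)\}+[0,\beta]^2\times\{0\}.$$
Shirking has zero regret at zero prices and minimizes both leaders' rewards. So $\underline w_1=\underline w_2=0$, and all three assumptions hold.

*Bounds on $\Lambda_k$.* By interpolation, there is a polynomial $\varpi(t)$ of degree $k$ with $(-1)^n\varpi'=1/\sigma$ at the $k$ values of $t$ that correspond to full compliance. It sustains the reward vector $(1,0,0)$ at a cost bounded by some $\bar v>0$. Thus $\Lambda_k(p,a)\ge p_1-a\bar v$.

Now consider a period of a $(k,\eta)$-plan in which $g(o=1)\min\gamma>2\eta$. Let $\varpi(t)$ be the conditional mean of $\Pi(\pi_0+t\nu)$ given $o=1$. The regret bound forces $(-1)^n\varpi'(t_n)\ge1/(4\sigma)$ at points $t_1<\dots<t_k$ of $[0,1]$. The coefficient of $t^{k-1}$ in $\varpi'$ is
$$\sum_n\frac{\varpi'(t_n)}{\prod_{n'\ne n}(t_n-t_{n'})}.$$
All its terms have the same sign, so it is bounded away from zero.

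The covariance $\Sigma$ is uniformly positive definite on zero-sum vectors. By Jensen's inequality, the expected cost given $o=1$ is therefore at least some $\underline v>0$. For $p=(1,0,q)$ with $|q|\le1$ we have $p\cdot r\le\beta+2\cdot1\{o=1\}\min\gamma$. Consequently,
$$\Lambda_k((1,0,q),a)\le\beta\qquad\text{for }|q|\le1,\ a\ge a_0:=2/\underline v.$$
Neither $\bar v$ nor $a_0$ depends on $\beta$.

*Small $\lambda$.* Consider $E=\{w:w^2=0,\ 0\le w^1\le\frac12-8(w^f)^2\}$. If $p_1\le0$, then $H(p)=|q|/4\le\Lambda_0(p)$. If $p_1=1$ and $|q|\ge2$, then $H(p)\le|q|-1\le\Lambda_0(p)$. If $p_1=1$ and $|q|<2$, then $H=\frac12+q^2/32\le\frac58$ and $\partial_q^2H=\frac1{16}$. By homogeneity, $E$ is a solution for $\lambda\le\lambda_0:=3/(64\bar v)$. Hence $\mathcal V(\lambda_0)\ge\frac12$.

*The gap.* Let $G(q)$ be the support function of $E_{k,\lambda}$ at $(1,0,q)$, and suppose $G(0)=\mathcal V(\lambda)>\beta$. By convexity, $G>\beta$ on $[0,1]$ or on $[-1,0]$. The two cases are alike, so assume the first. Then (6) gives $G''\ge\lambda/(2a_0)$ there. A maximizer $w$ at $q=1$ therefore satisfies
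$$G(0)\ge G(1)-w^f+\frac\lambda{4a_0}=w^1+\frac\lambda{4a_0}\ge\frac\lambda{4a_0}.$$
Choose $\beta<\lambda_0/(4a_0)$ and put $\lambda_*=\sup\{\lambda:\mathcal V(\lambda)>\beta\}$, which lies in $[\lambda_0,8a_0]$. Monotonicity gives the theorem with $\beta'=\lambda_*/(4a_0)$. ∎

By Theorem 3, the same game has no jump under commitment for the whole game.

## VII. Conclusion

Under Assumptions 1–3, we characterized the equilibrium payoffs at every scale $N^k(1-\delta)\to\lambda$ by the second-order equation (6), apart from countably many $\lambda$. The limit varies continuously with $\lambda$ under full commitment and can jump under period-by-period commitment. Our converse covers exact equilibria, whereas our construction leaves the followers an arbitrarily small regret. Private leader types, major followers, asymmetric follower strategies and nonseparable interaction are not treated.

## Appendix A: Incentives from the empirical distribution

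Fix an empirical distribution $z$ and a stochastic matrix $P$ with entries at least $\alpha$. In this appendix $P_j$ denotes the row of follower $j$'s current type, and the next types $X_j\sim P_j$ are independent.

A function $f$ of the next empirical distribution is a symmetric function of $(X_1,\dots,X_N)$. Its expectation is a symmetric multilinear form in $(P_1,\dots,P_N)$. For a set $S$ of followers, let $\partial_Sf$ be the symmetric $|S|$-linear form obtained by putting zero-sum vectors in the slots $S$ and keeping $P_j$ in the others. Thus $\partial_jf$ measures follower $j$'s influence on $\mathbb Ef$.

**Lemma 2.** *Fix $d\ge1$. For large $N$ the following hold, uniformly in $z$ and $P$.*

*(a) If $1\le|S|\le d+1$, then $|\partial_Sf|\le CN^{-|S|/2}\sqrt{\operatorname{Var}f}$. Also,*
$$|\partial_jf|\le CN^{-1/4}\,\mathbb E|f|+Ce^{-c\sqrt N}\sup|f|.$$

*(b) There is a polynomial $\Pi_f$ of degree at most $d$ such that, for all $j$,*
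$$|\partial_jf-\nabla\Pi_f(P_j)|\le CN^{-(d+1)/2}\sqrt{\operatorname{Var}f},\qquad N^dv_d(z,P,\Pi_f)\le(1+CN^{-1/2})\operatorname{Var}f.$$

*(c) For every $\Pi$ in a fixed bounded set of polynomials of degree at most $d$, there is a symmetric $\tau$ with*
$$\mathbb E\tau=0,\quad|\tau|\le2N^{d-3/8},\quad\partial_j\tau=\nabla\Pi(P_j)+O(N^{-1/8}),\quad\operatorname{Var}\tau\le N^d\big(v_d(z,P,\Pi)+O(1/N)\big).$$

*(d) $v_d(z,P,\Pi)\le(1+|z-z'|_1/\alpha)^d\,v_d(z',P,\Pi)$ for all $z,z'\in\mathcal P(\mathcal X)$.*

*Proof.* (a) Let $S=\{j_1,\dots,j_n\}$. It suffices to evaluate the form at vectors $e_{x_i}-e_{x'_i}$ with $x_i\ne x_i'$. Split the followers into $n$ nearly equal groups, with $j_i$ in group $i$.

Generate the move of each member of group $i$ as follows. With probability $2\alpha$ she is *fair*, and moves to $x_i$ or $x_i'$ according to a uniform sign. Otherwise she uses the residual law. If $A$ is the event that all $j_i$ are fair, then the value of the form is $2^n\mathbb E[f\prod_i\operatorname{sign}_{j_i}\mid A]$.

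By symmetry, each sign can be replaced by the average $s_i$ of the signs of the fair members of its group. Given $A$, the $s_i$ are independent, and $\mathbb E[s_i^2\mid A]\le C/N$. Since $\mathbb P(A)=(2\alpha)^n$, the Cauchy–Schwarz inequality applied to $f-\mathbb Ef$ proves the first bound. The second follows from $\mathbb P(|s_1|>N^{-1/4}\mid A)\le Ce^{-c\sqrt N}$.

(b) For distinct $i,j\notin S$, symmetry gives
$$\partial_{S\cup\{j\}}f=\partial_{S\cup\{i\}}f-\partial_{S\cup\{i,j\}}f(P_j-P_i,\cdot).\tag{8}$$
Relabel the followers so that $P_1=\dots=P_{d+1}$. Put $T_n=\partial_{\{1,\dots,n\}}f$ and
$$\Pi_f(\pi)=\sum_{n=1}^d\frac{(-1)^{n-1}}nT_n(\pi-P_1,\dots,\pi-P_1).$$
For $j>d$, applying (8) $d$ times yields
$$\partial_jf=\nabla\Pi_f(P_j)+(-1)^d\,\partial_{\{1,\dots,d,j\}}f(P_j-P_1,\dots,P_j-P_1,\cdot).\tag{9}$$
For $j\le d$ we have $\partial_jf=\partial_{d+1}f$. Part (a) now gives the first estimate.

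Let $U_j=e_{X_j}-P_j$. Multilinearity gives the orthogonal decomposition $f=\sum_S\partial_Sf(U_j:j\in S)$. Since $\nabla^d\Pi_f=\pm(d-1)!\,T_d$, summing covariances over distinct indices gives
$$\sum_{|S|=d}\mathbb E\,T_d(U_j:j\in S)^2=N^dv_d(z,P,\Pi_f)+O(N^{d-1}|T_d|^2).\tag{10}$$
By (8) and (a), $\partial_Sf=T_d+O(N^{-(d+1)/2}\sqrt{\operatorname{Var}f})$ whenever $|S|=d$. The second estimate follows.

(c) Choose $T_1,\dots,T_d$ so that the formula for $\Pi_f$ gives $\Pi$ up to a constant. For a symmetric $n$-linear form $T$, the statistic
$$\sum_{|S|=n}T(e_{X_j}-P_1:j\in S)$$
has all its forms of order $n$ equal to $T$, and all higher forms zero. By descending induction on $n$, a sum of such statistics gives a centered $f$ with the prescribed $T_n$ and no forms above order $d$.

By (9), $\partial_jf=\nabla\Pi(P_j)$. By (8) and descending induction, all $\partial_Sf$ are bounded. Hence (10) gives $\operatorname{Var}f=N^dv_d+O(N^{d-1})$. In the expansion of $\mathbb Ef^4$, a term vanishes unless every index in it occurs at least twice. So $\mathbb Ef^4\le CN^{2d}$.

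Truncate $f$ at $\pm N^{d-3/8}$ and center it to obtain $\tau$. This does not increase the variance. The part removed has $L^2$ norm at most $CN^{3/8}$, so by (a) its influence is $O(N^{-1/8})$.

(d) Each row of $P$ dominates $\alpha$ times any other row, and the same then holds for their covariances. Therefore $\Sigma(z)\preceq(1+|z-z'|_1/\alpha)\Sigma(z')$. ∎

We return to the game. Let $\mathcal G_t$ be the public information up to and including $\omega_t$. Given $\mathcal G_t$, whatever is known at the start of period $t+1$ is a function of $z_{t+1}$, so $\partial_j$ applies to it. Put $u_t(x)=(V_t(x)-y_t)/\varepsilon$ for types that are present and $u_t(x)=0$ for the others. Let $\bar u_{t+1}=\mathbb E[u_{t+1}\mid\mathcal G_t]$.

**Lemma 3.** *For every profile:*

*(a) $\operatorname{osc}u_t\le B$. If followers $j,j'$ have types $x,x'$ at time $t$, then for every $m\ge1$,*
$$\Big|u_t(x)-u_t(x')-\mathbb E_t\sum_{s=t}^{t+m-1}\delta^{s-t}\big(\rho_s(X^j_s)-\rho_s(X^{j'}_s)\big)\Big|\le B(1-\alpha)^m.$$

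*(b) $\mathbb E[u_{t+1}(x)\mid\mathcal G_t,X^j_{t+1}=x]=\bar u_{t+1}(x)+O(N^{-1/2})$. Hence follower $j$'s best one-period gain, divided by $\varepsilon$, is her regret at the prices*
$$\delta\bar u_{t+1}+(\delta/\varepsilon)\,\partial_jy_{t+1}+O(N^{-1/2}).\tag{11}$$

*Proof.* The expression inside the absolute value in (a) equals $\delta^m\mathbb E_t[u_{t+m}(X^j_{t+m})-u_{t+m}(X^{j'}_{t+m})]$. In each period the two followers reach the same type with probability at least $\alpha$, and afterwards they are exchangeable. The expression is thus at most $(1-\alpha)^m\sup\operatorname{osc}u$ in absolute value, the supremum being over all histories. The case $m=1$ gives $\sup\operatorname{osc}u\le B$, which proves (a). Part (b) is Lemma 2(a) applied to the bounded function $u_{t+1}(x)$. ∎

## Appendix B: Proof of Theorem 1

Let $E=E_{k,\lambda'}$, with support function $H$. Choose a small $\theta>0$ with $(1-\theta)\lambda'>\lambda$, and a closed ball of radius $3\kappa$ about a point $w^\circ$ that lies in $M\cap\mathcal C$. Put
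$$D=(1-\theta)E+\theta\big(\operatorname{Ball}(w^\circ,\kappa)+[-\kappa,\kappa]e_f\big).$$
This set is within $O(\theta)$ of $E$. It suffices to show that, for any $\eta>0$ and large $N$, every point of $D$ is a $2\eta$-equilibrium payoff from every $z$.

### A. The geometry of $D$

**Lemma 4.** *There are $c_0,s_0>0$ and a finite cover of the unit sphere by sets $U$, each of one of two kinds.*

*(i) $H_D(p)+c_0\le\Lambda_0(p)$ on $U$.*

*(ii) There are $\bar p$ and $b>0$ with $H_D(p)+c_0+\bar R|p-\bar p|_1\le\Lambda_k(\bar p,\lambda/(2b))$ on $U$. For each $p\in U$ there is $y_p$ such that, for $|s|\le s_0$, the set $D$ contains a point $w_p(s)$ with*
$$w_p^f(s)=y_p+s,\qquad p\cdot w_p(s)\ge H_D(p)-s^2/(2b).$$

*Proof.* The definition of $D$ gives
$$H_D(p)+\theta\kappa|p|\le(1-\theta)H(p)+\theta\Lambda_0(p).\tag{12}$$
Since $E\subseteq\mathcal C$, we have $H(\pm e_f)\le\Lambda_0(\pm e_f)$. So (i) holds near $\pm e_f$.

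Around any other unit vector $\bar p$, take a small closed ball $U'$ that avoids the $e_f$ axis. Let $b$ be the infimum of $\partial_q^2H_D$ over the points of $U'$ where it exists. The term $\theta\kappa|p|$ of $H_D$ has a second $q$-derivative bounded below by a positive constant on $U'$. Hence $b>0$, and $(1-\theta)\partial_q^2H(p')<b$ at some $p'\in U'$. By (7) and (12),
$$H_D(p')+\theta\kappa|p'|\le\Lambda_k(p',\lambda/(2b)).$$
Both sides are Lipschitz in $p'$ with constants independent of $b$. If $U'$ is small, the first assertion of (ii) follows on the concentric ball of half the radius.

For $p$ in that smaller ball, let $y_p$ be a subgradient of $H_D$ in $q$. Then $H_D(p+te_f)\ge H_D(p)+ty_p+bt^2/2$ on a fixed interval around $t=0$. The second assertion follows from convexity and the duality formula
$$\max\{p\cdot w:w\in D,\ w^f=y\}=\inf_t\,[H_D(p+te_f)-ty].$$
Compactness of the sphere gives the finite cover. ∎

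### B. Blocks

We choose an integer $m$, then an integer $L$, and then let $N\to\infty$. Put $\zeta=(1-\alpha)^m$. Constants written $C$ do not depend on $m$ or $L$, and all error terms are uniform over histories.

Fix an action profile $\omega^\circ$ and a best response $\gamma^\circ$ to it at zero prices. A period in which these are played is *neutral*. A *block in direction $p\in U$* consists of $m$ neutral periods followed by a *core*. The core follows the lotteries, announcements and prescriptions of a plan, whose variables we mark with a star.

- In kind (i), use a $(0,\eta)$-plan of length $\lceil N^{3/4}\rceil$ whose average $p\cdot r^*$ is at least $\Lambda_0(p)-c_0/4$. The first $2m$ and the last $m$ periods of the block are *active*. Put $d=1$.
- In kind (ii), put $a=\lambda/(2b)$. For each $U$, fix a $(k,\eta)$-plan of length $L$ whose average $\bar p\cdot r^*-av^*$ is at least $\Lambda_k(\bar p,a)-c_0/4$. Then $\sum_t\mathbb Ev_t^*\le CL$. By averaging, some $j\le\sqrt L$ satisfies $\sum_{t\ge j}(1-\alpha)^{t-j}\mathbb Ev_t^*\le C\sqrt L$. The core is the plan from period $j$ on, with its earlier history simulated by a lottery. All periods are active. Put $d=k$.

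Let $\ell$ be the length of the block. In both cases $\varepsilon\ell=O(N^{-1/4})$.

Call period $t$ *exceptional* if $|z_{t+1}-z_tP_t|_1>\zeta$. Its conditional probability is exponentially small in $N$. A block stops after an exceptional period. Until then, in the $n$-th period of the core,
$$|z_t-z_t^*|_1\le2(1-\alpha)^{n-1}+\zeta/\alpha.\tag{13}$$

Define $\hat h_{t+1}$ by (2) over the next $m$ periods, starting from $z_tP_t$ and with terminal value zero. Use the controls that are scheduled if there is no deviation or exceptional period. These controls are known even near the end of a block, because every block begins with $m$ neutral periods. In the core, except in its last $m$ periods, contraction gives
$$\operatorname{osc}(h^*_{t+1}-\hat h_{t+1})\le C(\zeta+|z_t-z_t^*|_1).\tag{14}$$

In an active period, let $\tau_t$ be given by Lemma 2(c) for
$$\tilde\Pi_t(\pi)=\Pi_t^*(\pi)+(h^*_{t+1}-\hat h_{t+1})\cdot\pi,$$
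where $\Pi^*=0$ and $h^*=0$ in neutral periods. In the other periods let $\tau_t=0$. At the end of the block, the players are promised the continuation vector
$$w_p(s)\in D,\qquad s=\varepsilon\sum_{t=1}^\ell\delta^{t-\ell-1}\tau_t.$$
After an exceptional period they are promised $w_p(0)$.

In kind (ii), $|s|=O(N^{-3/8})$ on every history, so Lemma 4 supplies $w_p(s)$. In kind (i), $|s|=O(\varepsilon N^{5/8})=o(\varepsilon\ell)$. Move a maximizer of $p$ on $D$ by $o(\varepsilon\ell)$ toward an interior point, obtaining $w'$ such that $w_p(s):=w'+se_f$ always lies in $D$.

Let $W$ be the expected payoff of the block, including the final promise. We claim that
$$p\cdot W>H_D(p).\tag{15}$$
Stopping and discounting within the block change $p\cdot W-H_D(p)$ by $o(\varepsilon\ell)$. In kind (i), (13) gives
$$p\cdot W-H_D(p)\ge\varepsilon\ell\,\big(3c_0/4-C\zeta-o(1)\big).$$

In kind (ii), the expected loss from the final promise is at most
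$$\frac{\mathbb Es^2}{2b}\le\varepsilon a\,\mathbb E\sum_t\tilde v_t+o(\varepsilon),\qquad\tilde v_t=v_k(z_t,P_t,\tilde\Pi_t),$$
where we used $N^k\varepsilon\to\lambda$. In the core, Lemma 2(d) and the triangle inequality give
$$\tilde v_t\le v_t^*+C|z_t-z_t^*|_1v_t^*+C\operatorname{osc}(h^*_{t+1}-\hat h_{t+1})\big(1+\sqrt{v_t^*}\big).$$
Apply (13), (14) and the choice of $j$, and use the Cauchy–Schwarz inequality in the last $m$ periods. This yields $\mathbb E\sum\tilde v_t\le\mathbb E\sum v_t^*+C(\zeta L+m\sqrt L)$. Therefore
$$p\cdot W-H_D(p)\ge\varepsilon L\big(3c_0/4-C\zeta-Cm/\sqrt L-o(1)\big).$$
Taking $m$, then $L$, then $N$ large proves (15) in all directions.

By separation, from each $z$, every point of $D$ is the payoff of a finite lottery over blocks. We deliver each promise by such a lottery and repeat. Promises are bounded and $\delta<1$, so they equal the actual continuation payoffs.

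### C. Punishments

For $i\in I$ let $d_i=\min_Dw^i\ge\underline w_i+2\theta\kappa$. Take a minimizer $w$ of the $i$-th coordinate on $E$, and put $\bar w=(1-\theta)w+\theta(w^\circ-\kappa e_i)$. Then $\bar w^i=d_i$, and $\bar w^j\ge d_j+\theta\kappa$ for the other $j\in I$. Also,
$$\bar w+se_i+s'e_f\in D\qquad\text{for }0\le s\le\theta\kappa,\ |s'|\le\theta\kappa.\tag{16}$$

Suppose leader $i$ makes an unprescribed announcement while not already being punished. If several do so, take the first. Her punishment starts immediately, and we number that period 1.

Keep a reference distribution with $z_1^*=z_1$ and $z^*_{t+1}=z_t^*P_t$, reset to $z_{t+1}$ after an exceptional period. Thus $|z_t-z_t^*|_1\le\zeta/\alpha$. From period 2 on, the other leaders announce a minimizer in (5) at $z_t^*$, and leader $i$ is asked to announce her component of $\omega^\circ$.

In every period, the followers use the prescription of Assumption 2 for $z_t^*$ and the actual $g_t$, with tolerance $\theta\kappa/2$. Let $\varphi_t$ be its prices, and define $\hat h_{t+1}$ as before. Let $\tau_t$ be given by Lemma 2(c), with $d=1$, for the polynomial $(\varphi_t(\omega_t)-\hat h_{t+1})\cdot\pi$.

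Put $\Delta=N^{-1/8}$. The followers are promised $y_t$ and leader $i$ is promised $w_t$, where
$$y_1=\bar w^f,\qquad\delta y_{t+1}=y_t-\varepsilon r_t^f+\varepsilon\tau_t,$$
$$w_t=\xi_t+\varepsilon\psi_i(z_t)+12\Delta\Big(\frac{y_t-y_1}{\theta\kappa}\Big)^2.$$
Here $\xi_1=d_i-\Delta$. After the announcements of period $t$, the number $\xi_{t+1}$ is chosen so that
$$w_t=\mathbb E[\varepsilon r_t^i+\delta w_{t+1}\mid\text{history and announcements}].\tag{17}$$
From the first time that $w_t\ge d_i+\Delta$, the punishment lasts $m$ more periods. Blocks then resume with the promise $\bar w+(w_t-d_i)e_i+(y_t-y_1)e_f$.

We check that this promise lies in $D$. The increments of $y_t$ are $o(1)$, and their conditional means and variances are $O(\varepsilon)$. While $|y_t-y_1|\le\theta\kappa$, equation (17) therefore gives
$$\xi_{t+1}-\xi_t=\varepsilon\big(\xi_t+\psi_i(z_t)-\mathbb E[r_t^i+\psi_i(z_{t+1})]+o(1)\big).$$
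This is $O(\varepsilon)$. For $t\ge2$ and large $m$, it is at least $\varepsilon\theta\kappa$ by (5), whatever leader $i$ announces.

By induction, $\xi_t\ge d_i-\Delta-O(\varepsilon)$. So the threshold $d_i+\Delta$ is reached within $O(\Delta/\varepsilon)$ periods, and no later than the first time that $|y_t-y_1|>\theta\kappa/2$. Each period changes $w_t$ by $o(\Delta)$. The punishment thus ends with $w_t\in[d_i,d_i+2\Delta]$ and $|y_t-y_1|\le\theta\kappa$, so (16) applies. It follows that $y_t$ and $w_t$ are the actual continuation payoffs.

### D. Part 1: Followers

Given $\mathcal G_t$, the controls of the next $m$ periods do not depend on the followers' moves, except on an event of probability $o(1)$. In a punishment this holds because its end is known $m$ periods ahead. Lemma 3(a) and the law of large numbers give, on every history,
$$\operatorname{osc}(\bar u_{t+1}-\hat h_{t+1})\le C\zeta+o(1).\tag{18}$$

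We also have
$$(\delta/\varepsilon)\,\partial_jy_{t+1}=\partial_j\tau_t+o(1).\tag{19}$$
In a punishment this is immediate. In a block without stopping, later transfers $\tau_s$ have conditional mean zero. So $\delta y_{t+1}/\varepsilon$ is the sum of $\tau_t$, a $\mathcal G_t$-measurable term, and the expected discounted follower rewards in the rest of the block.

The last term has bounded oscillation in $z_{t+1}$. To see this, couple two populations under the same controls, so that the expected fraction of unmatched followers decays like $(1-\alpha)^n$. By Lemma 2(a), the influence of this term is $O(N^{-1/2})$. Stopping adds a term with exponentially small mean absolute value, and hence negligible influence. This proves (19).

By (11), (18) and (19), the prices in active periods and in punishments are within $C\zeta+o(1)$ of the intended ones. In inactive periods the same follows from (13), (14) and (18). Every regret is therefore at most $\eta+C\zeta+o(1)$, which is below $2\eta$ for large $m$ and $N$.

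### E. Part 2: Leaders

By (17), a leader under punishment is indifferent among her announcements. Any other deviation by leader $i\in I$ gives her $d_i-\Delta+O(\varepsilon)$.

Conforming gives her at least $d_i-O(N^{-1/4})$ in a block, and at least $d_i+\theta\kappa-O(\Delta)$ during another leader's punishment. Both exceed the deviation payoff for large $N$. The one-shot deviation principle completes the proof. ∎

## Appendix C: Proof of the converse

**Lemma 5.** $\Lambda_1(p,\infty)=\Lambda_0(p)$.

*Proof.* Only $\le$ needs proof. Fix $L$, and let $a\to\infty$ and $\eta\to0$. Nearly optimal $(1,\eta)$-plans then satisfy $\mathbb E\sum v_t\to0$. Since $v_t\ge\frac\alpha2(\operatorname{osc}\nabla\Pi_t)^2$, their expected total regret at the prices $h_{t+1}$ tends to zero.

Normalize terminal vectors to lie in $[0,B]^{\mathcal X}$. Let $S_L$ be the set of triples $(z_1,h_1,\mathbb E\sum r_t)$ of $(0,0)$-plans. We claim that $S_L$ contains every limit of triples of controls whose expected total regret tends to zero. In particular, $S_L$ is then compact.

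The case $L=0$ is clear. For the induction step, consider the joint law of $(g_1,\gamma_1)$ and the continuation triples after each $\omega$, and take a weak limit. By the induction hypothesis, the limit is carried by the compact set of tuples with two properties:

- $\gamma_1$ has zero regret;
- whenever $g_1(\omega)>0$, the continuation lies in $S_{L-1}$ and starts at $z_1P^{\gamma_1,\omega}$.

By Carathéodory's theorem, a finite lottery over such tuples gives the limiting triple. This proves the claim.

Thus $\Lambda_1(p,\infty)\le\Lambda^0_{0,L}(p)\le\Lambda^\eta_{0,L}(p)$ for all $L$ and $\eta$. ∎

In the rest of this appendix, the periods of the game are numbered from 0.

**Lemma 6.** *Fix $d\in\{1,k\}$ and $L$, and consider $\eta_N$-equilibria with $\eta_N\to0$. Suppose that for $1\le t\le L$ we have $y_{t+1}=Y_{t+1}+Z_{t+1}$, where both terms are uniformly bounded functions of the public history. Put $\sigma_t^2=\operatorname{Var}(Y_{t+1}\mid\mathcal G_t)$. If*
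$$\mathbb E|Z_{t+1}|=O(\varepsilon),\qquad\mathbb E\sigma_t^2=O(N^d\varepsilon^2),$$
*then for all $p$ and all $a,\eta>0$,*
$$\limsup_N\frac1L\,\mathbb E\sum_{t=1}^L\Big(p\cdot r_t-\frac{a\,\sigma_t^2}{N^d\varepsilon^2}\Big)\le\Lambda^\eta_{d,L}(p,a).$$

*Proof.* Let $\Pi_{Y,t}$ be the polynomial that Lemma 2(b) associates with $Y_{t+1}$. Put
$$\varphi_t(\omega_t,x)=\delta\bar u_{t+1}+(\delta/\varepsilon)\nabla\Pi_{Y,t}(P_t(x,\cdot)).$$
By Lemma 2(a) and (b), these prices differ from (11) by $o(1)$ in mean.

Let $\Gamma_t$ be the event that, for each $1\le s\le t$, all types are present at time $s$, the regret of $\gamma_s$ at $\varphi_s$ is at most $\eta$, and $|z_s-z_{s-1}P_{s-1}|_1\le N^{-1/3}$. This event is decided before $\omega_t$ is drawn, and $\mathbb P(\Gamma_L)\to1$.

Conditionally on the history up to $z_1$, we build a plan, whose variables we mark with a prime. It starts at $z_1$, its lotteries simulate the finite game, and $h'_{L+1}=\bar u_{L+1}$. It always uses $g_t$. On $\Gamma_t$ it uses $\gamma_t$ and
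$$\Pi'_t(\pi)=(\delta/\varepsilon)\Pi_{Y,t}(\pi)+(\delta\bar u_{t+1}-h'_{t+1})\cdot\pi.$$
Off $\Gamma_t$ it uses a best response to zero prices and $\Pi'_t(\pi)=-h'_{t+1}\cdot\pi$. This is a $(d,\eta)$-plan.

On $\Gamma_t$ we have $|z'_t-z_t|_1\le LN^{-1/3}$, so $\mathbb E|r'_t-r_t|\to0$. By Lemma 3(b), when all types are present,
$$u_t=\mathbb E_t[\rho_t+\delta P_t\bar u_{t+1}]+O(N^{-1/2})$$
up to an additive constant. Backward induction gives $\operatorname{osc}(h'_{t+1}-\bar u_{t+1})\to0$ in probability, and hence in $L^2$.

Lemma 2(b) and (d) now yield $\mathbb Ev'_t\le\mathbb E\sigma_t^2/(N^d\varepsilon^2)+o(1)$. The conclusion follows from (4). ∎

*Proof of Theorem 2.* Let $\mathcal E_N=\bigcup_z\mathcal E_N^{\eta_N}(z)$. It contains all continuation vectors of $\eta_N$-equilibria. Pass to a subsequence along which its closed convex hull converges to a set $E$, with support function $H$. It suffices to show that $E$ is a solution. We use the identity
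$$\mathbb E_tW_{t+1}-W_t=(\varepsilon/\delta)(W_t-\mathbb E_tr_t).\tag{20}$$

*The leaders' constraints.* Leader $i\in I$ knows the others' prescribed announcements, so she can always choose a maximizer in (5). Then
$$\mathbb E_t[r_t^i+\psi_i(z_{t+1})]\ge\underline w_i+\psi_i(z_t)-O(N^{-1/2}).$$
Summing with discounting shows that $w^i\ge\underline w_i$ on $E$.

*The followers' constraint.* Let $\bar y_N=\sup_{\mathcal E_N}w^f$, and take an equilibrium with $y_0\ge\bar y_N-\varepsilon^2$. Fix $L$. We have $y_t\le\bar y_N$, and (20) gives $\mathbb E(\bar y_N-y_t)=O(\varepsilon)$ for $t\le L+1$. So Lemma 6 applies with $d=1$ and $Y=\bar y_N$.

Summing (20) and using $y_{L+1}\le\bar y_N$ gives
$$\bar y_N\le\frac1L\,\mathbb E\sum_{t=1}^Lr_t^f+\frac CL+o(1).$$
Hence $H(e_f)\le\Lambda_1(e_f,a)$ for every $a$, and Lemma 5 gives $H(e_f)\le\Lambda_0(e_f)$. The same argument applies to $-e_f$. Thus $E\subseteq\mathcal C$.

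*The equation.* Suppose the premise of (7) holds at $(p,y,b)$ for $|s|\le s_0$. Take $b'>b$ and define
$$\chi(x)=\max_{|s|\le s_0}\big(sx-\tfrac{b'}2s^2\big),\qquad\Psi(w)=p\cdot w+\chi(w^f-y).$$
The premise implies that the maximum of $\Psi$ on $E$ is $H(p)$, and that it is attained only where $w^f=y$.

Let $\Psi_N=\sup_{\mathcal E_N}\Psi$. Since $\Psi$ is convex, $\Psi_N\to H(p)$. Take an equilibrium with $\Psi(W_0)\ge\Psi_N-\varepsilon^2$, and fix $L$. By (20) and Jensen's inequality, the nonnegative variables $\Psi_N-\Psi(W_t)$ have mean $O(\varepsilon)$ for $t\le L+1$. Markov's inequality then gives
$$\mathbb P(|y_t-y|>s)=O(\varepsilon)\quad\text{for every fixed }s>0.$$
In particular, $\nabla\Psi(W_t)\to p$ and $p\cdot W_t\to H(p)$ in probability.

Let $Y_t$ be the projection of $y_t$ on $[y-b's_0,\,y+b's_0]$, and let $Z_t=y_t-Y_t$. Then $\mathbb E|Z_t|=O(\varepsilon)$ and $\chi'(y_t-y)=(Y_t-y)/b'$.

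Because $\chi$ is convex and $\chi'$ is $1/b'$-Lipschitz,
$$\chi(x')\ge\chi(x)+\chi'(x)(x'-x)+\tfrac{b'}2\big(\chi'(x')-\chi'(x)\big)^2.$$
Apply this with $x=y_t-y$ and $x'=y_{t+1}-y$. Together with (20), and with $\sigma_t^2$ as in Lemma 6, it gives
$$\mathbb E\Psi(W_{t+1})-\mathbb E\Psi(W_t)\ge\varepsilon\big(H(p)-\mathbb E\,p\cdot r_t+o(1)\big)+\frac{\mathbb E\sigma_t^2}{2b'}.$$
The sum of the left sides over $0\le t\le L$ is at most $\varepsilon^2$. Therefore $\mathbb E\sigma_t^2=O(\varepsilon)=O(N^k\varepsilon^2)$, and
$$H(p)\le\frac1L\,\mathbb E\sum_{t=1}^L\Big(p\cdot r_t-\frac\lambda{2b'}\cdot\frac{\sigma_t^2}{N^k\varepsilon^2}\Big)+\frac CL+o(1).$$
Apply Lemma 6 with $d=k$. Then let $L\to\infty$, $\eta\to0$ and $b'\downarrow b$. We obtain $H(p)\le\Lambda_k(p,\lambda/(2b))$. So $E$ is a solution, and $E\subseteq E_{k,\lambda}$. ∎

## References

[1] M. Huang, R. Malhamé and P. Caines, "Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Commun. Inf. Syst.* 6, 2006.

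[2] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.* 2, 2007.

[3] P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press, 2019.

[4] D. Vasal, "Master equation of discrete-time Stackelberg mean field games with multiple leaders," arXiv:2209.03186.

[5] D. Vasal and R. Berry, "Master equation for discrete-time Stackelberg mean field games with single leader," arXiv:2201.05959.

[6] D. Lacker, "On the convergence of closed-loop Nash equilibria to the mean field game limit," *Ann. Appl. Probab.* 30, 2020.

[7] M. F. Djete, "Stackelberg mean field games: convergence and existence results to the problem of principal with multiple agents in competition," arXiv:2309.00640.

[8] P. Bergault, P. Cardaliaguet and C. Rainer, "Mean field games in a Stackelberg problem with an informed major player," arXiv:2311.05229.

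[9] P. Cardaliaguet and C. Rainer, "An example of multiple mean field limits in ergodic differential games," arXiv:1907.09785.

[10] E. Green, "Noncooperative price taking in large dynamic markets," *J. Econ. Theory* 22, 1980.

[11] D. Fudenberg, D. Levine and W. Pesendorfer, "When are nonanonymous players negligible?" *J. Econ. Theory* 79, 1998.

[12] M. Pai, A. Roth and J. Ullman, "An anti-folk theorem for large repeated games with imperfect monitoring," arXiv:1402.2801.

[13] T. Sugaya and A. Wolitzky, "Monitoring versus discounting in repeated games," *Econometrica* 91, 2023.

[14] T. Sugaya and A. Wolitzky, "Repeated games with many players," manuscript, April 2026.

[15] Y. Sannikov, "Games with imperfectly observable actions in continuous time," *Econometrica* 75, 2007.

[16] Y. Sannikov, "A continuous-time version of the principal–agent problem," *Rev. Econ. Stud.* 75, 2008.

[17] T. Sadzik and E. Stacchetti, "Agency models with frequent actions," *Econometrica* 83, 2015.

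[18] D. Abreu, D. Pearce and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica* 58, 1990.

[19] D. Fudenberg, D. Levine and E. Maskin, "The folk theorem with imperfect public information," *Econometrica* 62, 1994.

[20] J. Hörner, T. Sugaya, S. Takahashi and N. Vieille, "Recursive methods in discounted stochastic games: an algorithm for δ→1 and a folk theorem," *Econometrica* 79, 2011.

[21] D. Fudenberg and E. Maskin, "The folk theorem in repeated games with discounting or with incomplete information," *Econometrica* 54, 1986.

[22] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.* 19, 1948.

[23] C. Daskalakis and C. Papadimitriou, "Sparse covers for sums of indicators," *Probab. Theory Relat. Fields* 162, 2015.

[24] M. Crandall, H. Ishii and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.* 27, 1992.
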